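# Sharp Identification and Estimation in Parameter Driven Binomial Time Series with Discrete Regressors and an Unknown Latent Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic regression for a binomial time series of length $n$ with $m$ trials per time point. The regressors take finitely many values, and the distribution of the stationary latent process is unknown. We determine what the one-dimensional marginal distributions reveal about the regression coefficients. For two regressor levels and two trials the identified set is an explicit interval. For any fixed finite design it shrinks geometrically in $m$, uniformly over latent distributions. If the latent density satisfies Szegő's condition, as every normal density does, the rescaled set converges to an explicit convex body. We then consider an intervention effect with $|\beta|\le\bar\beta<4\log(2+\sqrt5)$, under summable mixing coefficients and a lower bound on the mean Bernoulli variance. For $m$ above a constant, the minimax rate is $n^{-1/2}+\sqrt m\tanh(\bar\beta/8)^{2m}$. For positive effects in this range, root-$n$ estimation has a sharp threshold at $m=\log n/\{4\log\coth(\beta/8)\}$. Above it, for independent latent variables with finite Fisher information, the asymptotic variance can be made arbitrarily close to the bound for directly observed log odds.

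## 1 Introduction

In a parameter driven model for counts, overdispersion and serial dependence both arise from an unobserved process in the linear predictor. For Poisson responses with a log link, the slopes can be estimated consistently while ignoring this process (Davis, Dunsmuir and Wang, 2000). For binomial responses the generalized linear model (GLM) estimate generally has the wrong limit.

Dunsmuir and He (2016) correct this by maximizing the product of the one-dimensional marginal likelihoods. Their method needs no model for the serial dependence. It does need the latent distribution up to scale, and they take it to be Gaussian. They find that the method works well with two or more trials and poorly with one. They also note that identifiability is delicate for finite designs, and that a latent process constrains the marginal curve which Wu and Cui (2014) estimate nonparametrically.

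This leaves open how much of the answer comes from the data and how much from the Gaussian assumption. The same question has long been debated for mixed models (Heagerty and Kurland, 2001; McCulloch and Neuhaus, 2011). We address it for finite designs, such as interventions, seasons and treatment arms.

Write $p(a)=e^a/(1+e^a)$. Given the latent process $\{\alpha_t\}$, the observations are independent with

$$
Y_t\sim \mathrm{Bin}\{m,\;p(x_t^{\mathsf T}\beta+\alpha_t)\},\qquad t=1,\dots,n. \tag{1}
$$

The marginal distribution $G$ of $\alpha_t$ is unknown and absorbs the intercept. All trials at time $t$ share the same regressor, so conditional likelihood cannot remove $\alpha_t$ without also removing $\beta$.

When $G$ has infinite support, no finite $m$ identifies a nonzero effect from the marginals. The ambiguity is nevertheless very small. For a two-level regressor with effect $\beta>0$, and a latent density satisfying Condition 3 below, the identified set has half-width asymptotic to

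$$
C(G)\,\sqrt{\pi m(1-\sigma^4)}\;\sigma^{2m-1},\qquad \sigma=\tanh(\beta/8), \tag{2}
$$

where $C(G)\in(0,16]$ is explicit. Our main result, Theorem 2, gives the limiting shape of the identified set for every finite design. Theorems 3 and 4 show that for two levels, and odds ratios below about 320, an explicit estimator attains the order (2) with no loss in the order of its variance.

Several earlier results are related. For a Gaussian latent variable and one regressor, Shklyar (2015) shows that four design points identify the coefficients of the binary model. Follmann and Lambert (1991) treat latent distributions with few support points. Neuhaus, Kalbfleisch and Hauck (1991) give a first-order relation between marginal and conditional log odds ratios, which our Theorem 1 replaces by sharp bounds.

The closest methods come from fixed effects panel models. Dobronyi et al. (2021) reduce identification in dynamic logit models to a truncated moment problem, and Lemma 1 adapts that reduction. Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) give geometric upper bounds on identified sets for average effects. The latter also estimate a polynomial approximation of the target, an idea we borrow. Related bias reductions are developed by Dhaene and Weidner (2023) and Beyhum et al. (2026). To our knowledge, the exact order, limiting shape and sharp threshold obtained here are new.

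Section 2 describes the identified set for fixed $m$, and Section 3 gives its asymptotic form. Section 4 treats estimation, Section 5 gives examples and Section 6 discusses limitations. Lemmas are proved in Appendix A and theorems in Appendix B.

## 2 Identifiability from Marginal Distributions

**Condition 1.** The regressors are deterministic and take finitely many values. The distinct values of $x_t^{\mathsf T}\beta$ are $\eta_1<\dots<\eta_L$, with $L\ge2$.

**Condition 2.** The latent process is stationary, with marginal distribution $G$ on $[-\infty,\infty]$ and $G(\mathbb R)>0$.

Atoms at $\pm\infty$ are allowed only so that identified sets are closed. The marginal curve $\bar p(w)=\int p(w+a)\,dG(a)$ is strictly increasing. Since $|p''|\le p'$, it satisfies

$$
\bar p'(w+s)\ge e^{-|s|}\,\bar p'(w). \tag{3}
$$

Knowing the marginal distributions of the $Y_t$ is equivalent to knowing

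$$
M_{ij}=\int p(\eta_i+a)^j\,dG(a),\qquad 1\le i\le L,\quad 1\le j\le m .
$$

Call $\xi\in\mathbb R^L$ *admissible* if some distribution $\tilde G$ on $[-\infty,\infty]$ gives $\int p(\xi_i+a)^j\,d\tilde G=M_{ij}$ for all $i,j$. This forces $\tilde G(\mathbb R)>0$ and $\xi_1<\dots<\xi_L$. A coefficient vector $b$ reproduces the marginal distributions exactly when $x^{\mathsf T}b$ has a single value $\xi_i$ on the design points with $x^{\mathsf T}\beta=\eta_i$, and $\xi$ is admissible.

Adding a constant to $\xi$ does not affect admissibility. We therefore work with the gap errors

$$
d_k=(\xi_{k+1}-\xi_k)-(\eta_{k+1}-\eta_k),\qquad 1\le k<L,
$$

and let $\mathcal D_m\subset\mathbb R^{L-1}$ be the set of gap errors of admissible vectors. This set decreases with $m$. For independent latent variables the marginals determine the joint distribution, so the ambiguity cannot be removed by any other method.

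### 2.1 A criterion for admissibility

For strictly increasing $\xi$, put $N=mL$ and

$$
\Pi_\xi(a)=\prod_{i=1}^L(1+e^{\xi_i+a})^m,\qquad
\mathcal V_\xi=\{P(e^a)/\Pi_\xi(a):P\text{ a real polynomial},\ \deg P\le N\}.
$$

By partial fractions, each $R\in\mathcal V_\xi$ has a unique decomposition

$$
R=c_0+\sum_{i=1}^LR_i,\qquad R_i(a)=\sum_{j=1}^mc_{ij}\,p(\xi_i+a)^j,\qquad c_0=R(-\infty). \tag{4}
$$

Define $\mathcal L_\xi(R)=c_0+\sum_{i,j}c_{ij}M_{ij}$ and $\ell_j=\mathcal L_\xi(e^{ja}/\Pi_\xi)$.

**Lemma 1.** *Under Conditions 1 and 2, the following are equivalent.*

1. *The vector $\xi$ is admissible.*
2. *$\mathcal L_\xi(R)\ge0$ for every nonnegative $R\in\mathcal V_\xi$.*
3. *The matrices $(\ell_{i+j})_{0\le i,j\le N/2}$ and $(\ell_{i+j+1})_{0\le i,j\le (N-1)/2}$ are positive semidefinite.*

*If $\mathcal L_\xi(R)>0$ for every nonzero nonnegative $R\in\mathcal V_\xi$, then $\tilde G$ can be taken to be a finite mixture of normal distributions.*

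If $G$ has infinite support, both matrices are positive definite at $\xi=\eta$. By continuity, $\mathcal D_m$ then contains a neighbourhood of zero for every $m$.

### 2.2 One and two trials

For $m=1$ the identified set is unbounded. For each $c>1$, Wang and Louis (2003) construct a "bridge" variable $Z$ with $Ep(w+Z)=p(w/c)$ for all $w$. With independent copies $Z_t$, the pairs $(\beta,\alpha_t)$ and $(c\beta,c\alpha_t+Z_t)$ give the same distribution for the whole binary series. A second trial changes this.

**Theorem 1 (Sharp bounds with two trials).** *Assume Conditions 1 and 2 with $L=m=2$. Let $\bar p_i=M_{i1}$, let $\Delta=\operatorname{logit}\bar p_2-\operatorname{logit}\bar p_1$, and let*

$$
\rho_i=\frac{M_{i2}-\bar p_i^2}{\bar p_i(1-\bar p_i)}
$$

*be the correlation between the two trials at level $i$. The admissible values of $b=\xi_2-\xi_1$ are exactly those with*

$$
2\operatorname{arsinh}\frac{\sinh(\Delta/2)}{\sqrt{(1-\rho_1)(1-\rho_2)}}\ \le\ b\ \le\ \log\frac{e^{\Delta/2}-\sqrt{\rho_1\rho_2}}{e^{-\Delta/2}-\sqrt{\rho_1\rho_2}} . \tag{5}
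$$

*The upper bound is read as $+\infty$ if its denominator is not positive.*

Here $\Delta$ is the marginal log odds ratio, which is what a GLM estimates. When $\rho_1=\rho_2=\rho$, both endpoints equal $\Delta/(1-\rho)+O(\Delta^3)$. This recovers the approximation of Neuhaus et al. (1991). The bounds remain valid for every $m\ge2$.

## 3 Asymptotic Theory for the Identified Set

The design enters through the function

$$
B(w)=\prod_{i=1}^L\tanh\frac{w-\eta_i}{4}.
$$

On each gap $(\eta_k,\eta_{k+1})$, $\log|B|$ is strictly concave and has a unique maximizer $w_k$. Put

$$
\kappa_k=-(\log|B|)''(w_k)=\sum_{i=1}^L\frac{\cosh\{(w_k-\eta_i)/2\}}{4\sinh^2\{(w_k-\eta_i)/2\}},
\qquad
\varepsilon_k=\sqrt{2\pi m\kappa_k}\;B(w_k)^m .
$$

The signed numbers $\varepsilon_k$ tend to zero geometrically. With $\Sigma_{jk}=\operatorname{sech}\{(w_j-w_k)/4\}$, define a norm on $\mathbb R^{L-1}$ by

$$
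\|\gamma\|_\Sigma=\big\|\Sigma^{1/2}\operatorname{diag}(\gamma)\,\Sigma^{1/2}\big\|_{\rm op}.
$$

**Condition 3.** $G$ has a density $g$ on $\mathbb R$ with $\int\log g(a)\operatorname{sech}(a/2)\,da>-\infty$.

This is Szegő's condition after a change of variable. It holds for normal, logistic and Student densities and their finite mixtures. Under it, define

$$
s(w)=\exp\Big\{\frac1{2\pi}\int\log g(a)\operatorname{sech}\frac{a+w}{2}\,da\Big\},
\qquad
e_k=\frac{8\pi\,s(w_k)}{\bar p'(w_k)}\,\varepsilon_k .
$$

**Theorem 2 (Size and shape of the identified set).** *Assume Conditions 1 and 2.*

*(a) There are constants $C$ and $m_0$, depending on $\eta$ but not on $G$, such that $|d_k|\le C|\varepsilon_k|$ for all $k$, all $m\ge m_0$ and all $d\in\mathcal D_m$.*

*(b) Assume also Condition 3, and let $0<\epsilon<1$. For all sufficiently large $m$,*

$$
\{\gamma:\|\gamma\|_\Sigma\le1-\epsilon\}\ \subset\ \{\gamma:(\gamma_ke_k)_k\in\mathcal D_m\}\ \subset\ \{\gamma:\|\gamma\|_\Sigma\le1+\epsilon\}.
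$$

*For $\gamma$ in the first set, $\tilde G$ can be taken to be a finite normal mixture.*

**Remarks.**

1. For $\eta=(-\beta/2,\beta/2)$ and $\sigma=\tanh(\beta/8)$, we have $w_1=0$, $|B(0)|=\sigma^2$ and $\kappa_1=(1-\sigma^4)/(8\sigma^2)$. This gives (2) with $C(G)=4\pi s(0)/\bar p'(0)$.
2. Under the probability density $\operatorname{sech}(a/2)/(2\pi)$, the geometric mean of $\operatorname{sech}(a/2)$ is $1/2$. Jensen's inequality applied to $g(a)\operatorname{sech}(a/2)$ therefore gives $s(0)\le4\bar p'(0)/\pi$, that is, $C(G)\le16$.
3. For a scalar regressor every $d_k$ is proportional to $b-\beta$. Under Condition 3, the identified set for $\beta$ then has diameter of exact order $\sqrt m\,\min_k|B(w_k)|^m$.

The proof rests on a saddle point expansion which is uniform over latent distributions and over perturbations of any size. Let $\mathbb S=\{w:|\operatorname{Im}w|<\pi\}$. For $R\in\mathcal V_\xi$ put

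$$
R^\sharp(w)=R(\mathrm i\pi-w),\qquad F_R=B^mR^\sharp .
$$

Here, and in the next lemma, $B$, $w_k$ and $\varepsilon_k$ are computed from $\xi$. The poles of $R^\sharp$ in $\mathbb S$ lie at the $\xi_i$ and have order at most $m$, so $F_R$ is analytic in $\mathbb S$.

**Lemma 2.** *Let $\xi$ range over a compact set of strictly increasing vectors. There are a compact $K\subset\mathbb S$ and numbers $o_m\to0$ with the following property. For every $R\in\mathcal V_\xi$, every $G$ and all real $\delta_1=0,\delta_2,\dots,\delta_L$,*

$$
c_0+\sum_i\int R_i(a+\delta_i)\,dG=\int R\,dG+\sum_{k<L}\frac{\bar p(w_k+\delta_{k+1})-\bar p(w_k+\delta_k)}{\varepsilon_k}\,\{F_R(w_k)+r_k\},
$$

*where $|r_k|\le o_m\sup_K|F_R|$.*

## 4 Estimation of an Intervention Effect

**Condition 4.** The regressor is $x_t=-1/2$ for $t\le n_1$ and $x_t=1/2$ for $t>n_1$, where $\lambda_0\le n_1/n\le1-\lambda_0$ for a fixed $\lambda_0>0$. The latent process is real valued, stationary and strongly mixing, with coefficients satisfying $\sum_{l\ge1}\nu(l)\le A<\infty$.

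Throughout this section we fix $\bar\beta$ with

$$
0<\bar\beta<\beta^*=4\log(2+\sqrt5)\approx5.77 .
$$

### 4.1 An estimating equation

For $b>0$ write $p_\pm=p(a\pm b/2)$. Then

$$
0\le p_+-p_-=\frac{\sinh(b/2)}{\cosh(b/2)+\cosh a}\le\tanh(b/4).
$$

If $T_m$ is the Chebyshev polynomial of degree $m$, the function

$$
R(a)=T_m\{2\coth(b/4)(p_+-p_-)-1\} \tag{6}
$$

is therefore bounded by one. By (4), $R=c_0+R_-(p_-)+R_+(p_+)$ for polynomials $R_\pm$ of degree at most $m$ which vanish at zero. Define

$$
h_b(u)=R_+(u)/R_+(1),\qquad h_{-b}(u)=1-h_b(1-u),\qquad h_0(u)=u .
$$

The polynomial $h_b$ approximates

$$
\mu_b(u)=\frac{ue^{-b/2}}{1-u+ue^{-b/2}},
$$

the map which sends $p(a+b/2)$ back to $p(a)$. For $r>1$, let $\|h\|_r$ be the maximum of $|h(u)|$ over the complex disc $|2u-1|\le r$.

**Lemma 3.** *There is $r>1$, depending only on $\bar\beta$, such that $\sup_{|b|\le\bar\beta}\|\mu_b\|_r<\infty$ and the following hold as $m\to\infty$.*

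*(a) Uniformly in $|b|\le\bar\beta$, $h_b$ is eventually well defined, $\|h_b-\mu_b\|_r\to0$, and*

$$
\sup_a|h_b(p_+)-h_{-b}(p_-)|\le C\sqrt m\,\tanh(|b|/8)^{2m-1}.
$$

*(b) Let $\varphi$ be a real polynomial of degree $J\ge1$ with $\varphi(0)=0$. There are polynomials $h^\varphi_{\pm b}$ of degree at most $m$ such that, uniformly for $b$ in compact subsets of $(0,\bar\beta]$, $\|h^\varphi_{\pm b}-\varphi\circ\mu_{\pm b}\|_r\to0$ and*

$$
\sup_a|h^\varphi_b(p_+)-h^\varphi_{-b}(p_-)|\le Cm^{J}\tanh(b/8)^{2m}.
$$

If $Y\sim\mathrm{Bin}(m,u)$, a polynomial $h(u)=\sum_{j\le m}c_ju^j$ has the unbiased estimate $\tilde h(Y)=\sum_jc_j\binom Yj/\binom mj$. Put

$$
\Psi_n(b)=\frac1{n-n_1}\sum_{t>n_1}\tilde h_b(Y_t)-\frac1{n_1}\sum_{t\le n_1}\tilde h_{-b}(Y_t).
$$

Let $\hat\beta$ be a measurable choice of $b\in[-\bar\beta,\bar\beta]$ which minimizes $|\Psi_n(b)|$ to within $1/n$. It depends only on the two histograms of the counts.

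### 4.2 The minimax rate

**Theorem 3 (Minimax rate).** *Fix $v_0\in(0,1/4)$. Let $\mathcal P$ consist of the models (1) satisfying Condition 4 with $|\beta|\le\bar\beta$ and $Ep'(\alpha_t)\ge v_0$. Put*

$$
r_{n,m}=n^{-1/2}+\sqrt m\,\tanh(\bar\beta/8)^{2m}.
$$

*There are positive constants $c,C,m_0$, depending only on $\bar\beta,v_0,\lambda_0$ and $A$, such that for all $n$ and all $m\ge m_0$,*

$$
c\,r_{n,m}^2\ \le\ \inf_{\check\beta}\sup_{\mathcal P}E(\check\beta-\beta)^2\ \le\ \sup_{\mathcal P}E(\hat\beta-\beta)^2\ \le\ C\,r_{n,m}^2 .
$$

*The infimum is over all estimators based on the whole series.*

### 4.3 The number of trials needed

For $\varphi$ as in Lemma 3(b), put $\psi=\varphi\circ p$, and define $\Psi_n^\varphi$ like $\Psi_n$ with $h^\varphi_{\pm b}$ in place of $h_{\pm b}$. With $\psi'(\pm\infty)=0$, set

$$
\hat\beta_\varphi=\hat\beta+\frac{\Psi_n^\varphi(\hat\beta)}{\hat v},\qquad
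\hat v=\frac1n\sum_t\psi'\{\operatorname{logit}(Y_t/m)-x_t\hat\beta\}.
$$

Take $\hat\beta_\varphi=\hat\beta$ whenever this is undefined. We state the result for positive effects, the negative case being symmetric.

**Theorem 4 (Threshold and asymptotic normality).** *Assume Condition 4, with a fixed latent process, a fixed $\beta>0$ and $n_1/n\to\lambda$. Let $0<\epsilon<1$, let $m$ depend on $n$, and put*

$$
m_*=\frac{\log n}{4\log\coth(\beta/8)} .
$$

*(a) Suppose $m\le(1-\epsilon)m_*$, and that the $\alpha_t$ are independent and satisfy Condition 3. There are $b_n\to\beta$ with $\sqrt n\,|b_n-\beta|\to\infty$, and finite normal mixtures $G_n$ converging weakly to $G$, such that $(b_n,G_n)$ and $(\beta,G)$ give the same distribution for the whole series.*

*(b) Suppose $m\ge(1+\epsilon)m_*$, $\beta<\bar\beta$ and $v=E\psi'(\alpha_t)\neq0$. Then*

$$
\sqrt n(\hat\beta_\varphi-\beta)\xrightarrow{d}N\Big(0,\ \frac{\sum_{l\in\mathbb Z}\operatorname{Cov}\{\psi(\alpha_0),\psi(\alpha_l)\}}{\lambda(1-\lambda)\,v^2}\Big).
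$$

*If the $\alpha_t$ are independent and their density has finite Fisher information $I(g)$ for location, the infimum of this variance over $\varphi$ is $\{\lambda(1-\lambda)I(g)\}^{-1}$.*

The last expression is the information bound when the log odds $x_t\beta+\alpha_t$ are observed exactly and $g$ is known up to location. Thus the adaptivity of the two-sample location problem (Stein, 1956) survives binomial sampling as soon as the threshold is passed.

## 5 Examples

**Example 1: two trials.** Let the marginal success probabilities be $0.3$ and $0.5$, with $\rho_1=\rho_2=0.2$. A GLM estimates $\Delta=0.847$. By Theorem 1 the conditional log odds ratio lies in $[1.043,\,1.072]$, whatever the latent distribution. An assumption about its shape can only select a point in this short interval.

**Example 2: a Gaussian latent process.** If $G=N(a_0,\tau)$, then

$$
s(w)=(2\pi\tau)^{-1/2}\exp\Big\{-\frac{\pi^2+(a_0+w)^2}{2\tau}\Big\},
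$$

because the density $\operatorname{sech}(a/2)/(2\pi)$ has variance $\pi^2$. For $a_0=0$ and $\tau=1$ this gives $C(G)\approx0.17$.

For an odds ratio of three, $\sigma\approx0.136$ and $m_*\approx(\log n)/8$. Even with the upper bound $C(G)=16$, expression (2) is about $10^{-6}$ at $m=5$. These are evaluations of asymptotic formulae and are not finite sample guarantees.

## 6 Discussion

The contrast between binary and binomial data observed by Dunsmuir and He (2016) persists without their Gaussian assumption. With one trial, the size of an effect cannot be bounded above. With several trials, the marginals of a finite design determine it up to a geometrically small error.

The results have three limitations. First, the exact shape in Theorem 2 needs Condition 3, and for other latent distributions we prove only the upper bound. Second, the estimation theory covers two levels and effects below $\beta^*$. That bound is used to control the variance, and we do not know the minimax rate beyond it or for more levels. Third, the lower bounds use independent latent variables. Under a specified form of serial dependence, joint distributions may identify more than the marginals do.

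## 7 Appendix: A

We first record two descriptions of $\mathcal V_\xi$. The classical facts used about nonnegative polynomials and Hardy spaces can be found in Szegő (1975) and Duren (1970).

**Residues.** For $R\in\mathcal V_\xi$ and real $a$,

$$
R_i(a)=-\operatorname*{Res}_{w=\xi_i}R^\sharp(w)\,p(w+a). \tag{7}
$$

The other terms of (4) have no pole at $\xi_i$, so it suffices to take $R=p(\xi_i+a)^j$. With $\omega=e^{w-\xi_i}$ and $y=e^{\xi_i+a}$, the residue is that of $(1-\omega)^{-j}y/(1+y\omega)$ at $\omega=1$. This is minus the residue at $\omega=-1/y$, namely $-(1+1/y)^{-j}=-p(\xi_i+a)^j$.

**The disc.** Translate so that $\xi_1=0$. The map $z=\tanh(w/4)$ sends $\mathbb S$ onto the unit disc. With $\zeta_i=\tanh(\xi_i/4)$, we have $B=\prod_i(z-\zeta_i)/(1-\zeta_iz)$. This is a Blaschke product divisible by $z$.

The substitution defining $R^\sharp$ is $e^a=-\{(1-z)/(1+z)\}^2$. On the circle $z=e^{\mathrm i\theta}$ it becomes $e^a=\tan^2(\theta/2)$, so $R^\sharp$ takes there the values of $R$ on $[-\infty,\infty]$. On the circle,

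$$
4p'(a)=\sin^2\theta,\qquad 1+e^{\xi_i+a}=\frac{|1-\zeta_iz|^2}{(1-\zeta_i)^2\cos^2(\theta/2)} .
$$

Put $\Omega(z)=\prod_i(1-\zeta_iz)^m$. It follows that $\mathcal V_\xi$ consists of the cosine polynomials of degree at most $N$, divided by $|\Omega|^2$.

Let $\mathcal Q=\{P/\Omega:P\text{ a real polynomial},\ \deg P\le N\}$. By the Fejér–Riesz theorem, the nonnegative elements of $\mathcal V_\xi$ are exactly the functions $R=|Q|^2$ with $Q\in\mathcal Q$. For these,

$$
F_R=QQ^*,\qquad Q^*(z)=B^mQ(1/z)=z^NP(1/z)/\Omega(z). \tag{8}
$$

Since $\deg\Omega\le N-m$, real polynomials $A_1,A_2$ of degree at most $m$ give

$$
Q=A_1(z)+B^mA_2(1/z)\in\mathcal Q,\qquad Q^*=A_2(z)+B^mA_1(1/z). \tag{9}
$$

In particular, for a real polynomial $f$ of degree at most $m$, the function $R^f=|f+B^m|^2-|f|^2-1$ lies in $\mathcal V_\xi$, and

$$
(R^f)^\sharp=f(z)B^{-m}+f(1/z)B^m,\qquad |R^f|\le2|f|\ \text{ on the circle}. \tag{10}
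$$

Two limits will be used. Since $|B|\le|z|$ in the disc, $B^mf(1/z)\to0$ locally uniformly for fixed $f$. Also

$$
\int\chi\,\overline{B^m}\,d\theta\to0\qquad\text{for every }\chi\in L^1 . \tag{11}
$$

Indeed, the integral is eventually zero for a trigonometric polynomial $\chi$, and $|B|=1$ on the circle. Both limits are uniform in $\xi$.

**Proof of Lemma 1.** Consider the functionals $R\mapsto\int R\,d\tilde G$, with $\tilde G$ a finite measure on $[-\infty,\infty]$. They form a convex cone, which is closed because $1\in\mathcal V_\xi$ and $[-\infty,\infty]$ is compact. Its dual is the cone of nonnegative elements of $\mathcal V_\xi$. The bipolar theorem and $\mathcal L_\xi(1)=1$ show that statements 1 and 2 are equivalent.

A polynomial in $y$ is nonnegative on $[0,\infty)$ exactly when it is a sum of squares plus $y$ times a sum of squares. Leading terms cannot cancel in such a sum. Hence statements 2 and 3 are equivalent.

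A strictly positive functional lies in the interior of the cone. The convex subcone generated by normal distributions is dense, and so contains that interior. $\square$

**Proof of Lemma 2.** Put $S_k=\sum_{i>k}R_i$. By telescoping, the left side of the assertion equals

$$
\int R\,dG+\sum_{k<L}\int_{\delta_k}^{\delta_{k+1}}\!\!\int S_k'(a+s)\,dG(a)\,ds .
$$

Because $p'>0$, it suffices to prove that, uniformly in real $a$,

$$
\varepsilon_kS_k'(a)/p'(w_k+a)=F_R(w_k)+o(1)\sup_K|F_R| . \tag{12}
$$

Let $\mathcal C$ be the positively oriented boundary of the rectangle $w_k\le\operatorname{Re}w\le X$, $|\operatorname{Im}w|\le y_1$, where $X>\xi_L$ and $y_1<\pi$. By (7),

$$
\frac{S_k'(a)}{p'(w_k+a)}=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}B(w)^{-m}\,\Phi(w)\,dw,\qquad
\Phi(w)=F_R(w)\frac{\cosh^2\{(w_k+a)/2\}}{\cosh^2\{(w+a)/2\}} .
$$

The last ratio is analytic and bounded on compact subsets of $\mathbb S$, uniformly in $a$. Let $K$ contain a neighbourhood of the rectangles. Then $\Phi$ and $\Phi'$ are $O(\sup_K|F_R|)$ on $\mathcal C$.

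Since $|B|\to1$ as $|z|\to1$, we can choose $X$ and $y_1$ so that $|B|\ge\{1+|B(w_k)|\}/2$ on the top, bottom and right sides. After multiplication by $\varepsilon_k$, these sides contribute a geometrically small multiple of $\sup_K|F_R|$.

For the left side, the identity

$$
\Big|\tanh\frac{x+\mathrm iy}4\Big|^2=\frac{\cosh(x/2)-\cos(y/2)}{\cosh(x/2)+\cos(y/2)}
$$

shows that $|B(w_k+\mathrm iy)|$ increases strictly with $|y|$. Moreover, $B'(w_k)=0$ gives

$$
\log\{B(w_k+\mathrm iy)/B(w_k)\}=\kappa_ky^2/2+O(|y|^3).
$$

Thus $|B(w_k)/B(w_k+\mathrm iy)|^m\le e^{-cmy^2}$ on this side. Rescaling $y$ by $\sqrt m$, dominated convergence shows that its contribution is

$$
\frac1{2\pi}\int_{-y_1}^{y_1}\frac{\Phi(w_k+\mathrm iy)}{B(w_k+\mathrm iy)^m}\,dy=\frac{\Phi(w_k)+o(1)\sup_K|F_R|}{\sqrt{2\pi m\kappa_k}\,B(w_k)^m}.
$$

All bounds are uniform over the compact set of $\xi$. This proves (12). $\square$

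**Proof of Lemma 3.** Let $0<b\le\bar\beta$, $\xi=(-b/2,b/2)$, $c_b=\cosh(b/4)$ and $\sigma=\tanh(b/8)$. Put

$$
W(w)=-B(w)=\frac{c_b-\cosh(w/2)}{c_b+\cosh(w/2)} .
$$

For $|y|<\pi$, $W(\mathrm iy)$ is positive and increases with $|y|$ from $W(0)=\sigma^2$.

*Choice of contour.* On the lines $\operatorname{Im}w=\pm\pi/2$, write $x=\operatorname{Re}\cosh(w/2)$. Then $|\cosh(w/2)|^2=2x^2-1/2$, and $|W|>\sigma^2$ is equivalent to

$$
2x^2-(1+c_b^2)x+c_b^2-\tfrac12>0 .
$$

The discriminant is $(c_b^2-1)(c_b^2-5)$, which is negative because $0<b<\beta^*$.

Also $|W|\to1$ as $\operatorname{Re}w\to\infty$. At $b=0$ we have $\sigma=0$ and $W(w)\neq0$ for $w\ne0$. By compactness of $[0,\bar\beta]$, we can therefore choose $X>\bar\beta/2$, $y_0\in(1,\pi/2)$ and $q<1$ such that

$$
\sigma^2/|W|\le q,\qquad |W|\ge c>0 \tag{13}
$$

on the top, bottom and right sides of the rectangle $0\le\operatorname{Re}w\le X$, $|\operatorname{Im}w|\le y_0$. For each $\delta>0$, (13) also holds on $\{\mathrm iy:\delta\le|y|\le y_0\}$, with constants depending on $\delta$.

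Write $p(w+a)=k(w,u)$ as a function of $u=p_+$. Then $k(0,u)=\mu_b(u)$ and

$$
2k(w,u)-1=\frac{(2u-1)+\vartheta}{1+(2u-1)\vartheta},\qquad \vartheta=\tanh\frac{w-b/2}{2}.
$$

Since $y_0<\pi/2$, there is $r>1$ with $|\vartheta|\le r^{-2}$ on a neighbourhood of the rectangle, for all $b$. There $k$ is analytic and uniformly bounded for $|2u-1|\le r$. By (7) and analytic continuation, for such $u$ and every $R\in\mathcal V_\xi$,

$$
R_+(u)=-\frac1{2\pi\mathrm i}\oint R^\sharp(w)\,k(w,u)\,dw . \tag{14}
$$

*Part (a).* Replacing $\cosh a$ by $-\cosh w$ in (6) turns the argument of $T_m$ into $(W+W^{-1})/2$. Hence $R^\sharp=(W^m+W^{-m})/2$, which is positive on the left side of the rectangle. Since $W(\mathrm iy)\le\sigma^2\exp(Cy^2/\sigma^2)$, integration over $|y|\le\sigma/\sqrt m$ gives

$$
I_b:=\frac1{2\pi}\int_{-y_0}^{y_0}R^\sharp(\mathrm iy)\,dy\ \ge\ c\,\sigma^{1-2m}/\sqrt m .
$$

Wherever (13) holds, $|R^\sharp|\le Cq^{m-1}\sigma^{2-2m}=o(I_b)$, uniformly in $b$. So the three outer sides in (14) are negligible, and the positive weight on the left side concentrates at zero. Thus $\|R_+/I_b-\mu_b\|_r\to0$. Taking $u=1$ gives $R_+(1)/I_b\to1$, and so $\|h_b-\mu_b\|_r\to0$.

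The function (6) is even in $a$. Uniqueness in (4) therefore gives $R_-(u)=R_+(1-u)-R_+(1)$. Hence

$$
|h_b(p_+)-h_{-b}(p_-)|=|R-c_0|/R_+(1)\le C\sqrt m\,\sigma^{2m-1}.
$$

Negative $b$ follow from $\mu_{-b}(u)=1-\mu_b(1-u)$, and $b=0$ is immediate.

*Part (b).* Use the disc coordinate $z=\tanh\{(w+b/2)/4\}$, which equals $\sigma$ at $w=0$. Expand

$$
p(w+a)=\sum_{j\ge0}(z-\sigma)^jP_j\{p(a)\}.
$$

Since $p'=p(1-p)$, the real polynomial $P_j$ has degree exactly $j+1$ and vanishes at zero. So $\varphi=\sum_{j<J}\varphi_jP_j$, with coefficients that are locally bounded in $b$.

Now put $I_b=(2\pi)^{-1}\int_{-y_0}^{y_0}W(\mathrm iy)^{-m}dy$, which obeys the same lower bound as before. Let $\omega_m$ be the probability measure on $[-y_0,y_0]$ with density proportional to $W(\mathrm iy)^{-m}$. We choose $f(z)=\sum_{l<J}f_l\{\sqrt m(z-\sigma)\}^l$ to solve

$$
\int f(z)(z-\sigma)^j\,d\omega_m=\varphi_j,\qquad 0\le j<J,
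$$

where $z$ is evaluated at $w=\mathrm iy$.

The Gaussian bound in the proof of Lemma 2 shows that, under $\omega_m$, $\sqrt m(z-\sigma)$ converges with all moments to $\mathrm iZ$, where $Z$ is a nondegenerate centred normal variable. The matrix $\{E(\mathrm iZ)^{j+l}\}_{j,l<J}$ is nonsingular, and the equations are real by the symmetry $y\mapsto-y$. For large $m$ there is therefore a unique real solution, with $f_l=O(m^{(J-1)/2})$. Consequently

$$
\max_{|z|\le1}|f|=O(m^{J-1}),\qquad \int|f|\,|z-\sigma|^J\,d\omega_m=O(m^{-1/2}).
$$

By (10) there is $R\in\mathcal V_\xi$ with $R^\sharp=f(z)W^{-m}+f(1/z)W^m$ and $\sup_a|R|=O(m^{J-1})$. Define $h_b^\varphi=R_+/I_b$ and $h_{-b}^\varphi=-R_-/I_b$. The bound on their difference follows as in part (a).

The term $f(1/z)W^m$ is $O(m^{J-1})$ by the maximum principle. After division by $I_b$, this term and the outer sides make geometrically small contributions to (14). Taylor expansion of $k$ on the left side gives

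$$
h_b^\varphi=\sum_{j<J}\varphi_j\,P_j\circ\mu_b+o(1)=\varphi\circ\mu_b+o(1)
$$

in the norm $\|\cdot\|_r$. For $R_-$ use the reflected rectangle. The bounds are unchanged because $W$ is even. The imaginary side is traversed in the opposite direction, which accounts for the sign in $h^\varphi_{-b}$. $\square$

## 8 Appendix: B

**Proof of Theorem 1.** Let $b>0$, $p_i=p(\xi_i+a)$ and $q_i=1-p_i$. By the representation used in Lemma 1, the nonnegative elements of $\mathcal V_\xi$ are the sums of squares of elements of

$$
\operatorname{span}\{1,p_1,p_2\}\qquad\text{and}\qquad\operatorname{span}\{\sqrt{p_1q_1},\sqrt{p_2q_2}\}.
$$

So $\xi$ is admissible exactly when $\mathcal L_\xi$ defines a nonnegative quadratic form on both spaces.

From $p_2q_1=e^bp_1q_2$ we obtain

$$
p_1q_2=\frac{p_2-p_1}{e^b-1},\qquad \sqrt{p_1q_1p_2q_2}=\frac{p_2-p_1}{2\sinh(b/2)} .
$$

The same identities hold for $(\bar p_1,\bar p_2,\Delta)$. With $v_i=\bar p_i(1-\bar p_i)$, they give

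$$
\mathcal L_\xi(\sqrt{p_1q_1p_2q_2})=\sqrt{v_1v_2}\,\frac{\sinh(\Delta/2)}{\sinh(b/2)},\qquad
\mathcal L_\xi(p_1p_2)-\bar p_1\bar p_2=\sqrt{v_1v_2}\,\frac{\sinh\{(b-\Delta)/2\}}{\sinh(b/2)} .
$$

The corresponding diagonal entries are $\mathcal L_\xi(p_iq_i)=(1-\rho_i)v_i$ and $\mathcal L_\xi(p_i^2)-\bar p_i^2=\rho_iv_i$. The two forms are therefore nonnegative exactly when

$$
\sinh\frac\Delta2\le\sqrt{(1-\rho_1)(1-\rho_2)}\,\sinh\frac b2,\qquad
\Big|\sinh\frac{b-\Delta}2\Big|\le\sqrt{\rho_1\rho_2}\,\sinh\frac b2 .
$$

The first inequality implies $b\ge\Delta$. Solving both for $b$ gives (5). $\square$

**Proof of Theorem 2.** Translate so that $\xi_1=\eta_1=0$, and put $z_k=\tanh(w_k/4)$.

*Part (a).* Let $m\ge2$, and let $\xi$ be admissible with distribution $\tilde G$ and marginal curve $\tilde p$. Since $p'=p-p^2$, we have $\tilde p'(\xi_i)=M_{i1}-M_{i2}=\bar p'(\eta_i)$. Write $v_1$ for this number when $i=1$.

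Apply Lemma 2 to $R\in\mathcal V_\eta$, with the distribution $\tilde G$ and $\delta=\xi-\eta$. By admissibility its left side is $\int R\,dG$. Hence

$$
\int R\,d(G-\tilde G)=\sum_lZ_l\{F_R(w_l)+r_l\},\qquad
Z_l=\frac{\tilde p(w_l+\delta_{l+1})-\tilde p(w_l+\delta_l)}{\varepsilon_l}.
$$

For each $k$, fix a real polynomial $f$ which is divisible by $(1-z^2)^2$, equals one at $z_k$ and vanishes at the other $z_l$. Take $R=R^f$. By (10), $F_R\to f$ locally uniformly, and $|R|\le C\sin^2\theta=4Cp'(a)$. The left side of the display is thus $O(v_1)$, so that

$$
|Z_k|\le Cv_1+o(1)\sum_l|Z_l| .
$$

Therefore $\max_k|Z_k|\le Cv_1$ for large $m$, with constants depending only on $\eta$.

Applying (3) to $\tilde p$ and then to $\bar p$ gives

$$
\tilde p'(w_k+\delta_k+s)\ge e^{-(w_k-\eta_k)-|s|}\,\tilde p'(\xi_k)\ge v_1e^{-w_k-|s|}.
$$

Since $\delta_{k+1}-\delta_k=d_k$, we obtain $|Z_k\varepsilon_k|\ge v_1e^{-w_k}(1-e^{-|d_k|})$. The factor $v_1$ cancels, leaving $1-e^{-|d_k|}\le C|\varepsilon_k|$. Part (a) follows.

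*Part (b): reduction to a quadratic form.* Let $H^2$ be the Hardy space of functions with real Taylor coefficients. On the upper half circle, $d\theta/da=\tfrac12\operatorname{sech}(a/2)$ and $|1-z^2|=2\operatorname{sech}(a/2)$. Hence

$$
\int R\,dG=\int_{-\pi}^{\pi}R\,\frac{4\pi g(a)}{|1-z^2|}\,\frac{d\theta}{2\pi}.
$$

By Condition 3 this even weight has an integrable logarithm. It therefore equals $|D|^2$ for an outer function $D\in H^2$, the Szegő function. The harmonic measure of $\mathbb S$ seen from a real point $w$, written in the variable $a$, has density $\operatorname{sech}\{(a+w)/2\}/(2\pi)$. Since $1-z^2$ is outer,

$$
(1-z_k^2)\,D(z_k)^2=4\pi s(w_k). \tag{15}
$$

For $\gamma\in\mathbb R^{L-1}$ define a symmetric finite rank operator $\Gamma$ on $H^2$ by

$$
\langle\Gamma f_1,f_2\rangle=\sum_k\gamma_k(1-z_k^2)f_1(z_k)f_2(z_k).
$$

The normalized reproducing kernels at the points $z_k$ have Gram matrix

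$$
\frac{\sqrt{(1-z_j^2)(1-z_k^2)}}{1-z_jz_k}=\Sigma_{jk}.
$$

Thus $\Sigma$ is positive definite and $\|\Gamma\|=\|\gamma\|_\Sigma$.

Suppose $\gamma^{(m)}\to\gamma$ along a subsequence, and let $\xi$ have gap errors $\gamma^{(m)}_ke_k$. Then $\xi-\eta$ is geometrically small. The saddle points of $\xi$ converge to those of $\eta$, and the ratio of the two versions of $\varepsilon_k$ tends to one.

Apply Lemma 2 to $|Q|^2\in\mathcal V_\xi$, with the distribution $G$ and $\delta=\eta-\xi$. Its left side is $\mathcal L_\xi(|Q|^2)$, and its $k$th quotient tends to $-8\pi s(w_k)\gamma_k$. Since $\|Q^*D\|=\|QD\|$, (8) gives $\sup_K|F_R|\le C\|QD\|^2$. Using (15), we conclude that, uniformly in $Q\in\mathcal Q$,

$$
\mathcal L_\xi(|Q|^2)=\{1+o(1)\}\|QD\|^2-2\langle\Gamma QD,\,Q^*D\rangle . \tag{16}
$$

*The outer inclusion.* By part (a) the rescaled sets are bounded. It suffices to show that $\|\Gamma\|\le1$ when these $\xi$ are admissible.

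Take $Q$ as in (9), with $A_1,A_2$ fixed. By (11), $\|QD\|^2\to\|A_1D\|^2+\|A_2D\|^2$. Also $Q\to A_1$ and $Q^*\to A_2$ at each $z_k$. Lemma 1 and (16) give

$$
2\langle\Gamma A_1D,A_2D\rangle\le\|A_1D\|^2+\|A_2D\|^2 .
$$

By Beurling's theorem, the polynomial multiples of an outer function are dense in $H^2$. Hence $\|\Gamma\|\le1$.

*The inner inclusion.* Suppose that it fails, or that the assertion about normal mixtures fails. By Lemma 1 there is a subsequence with $\|\Gamma\|\le1-\epsilon$, and $Q_m\in\mathcal Q$ with $\|Q_mD\|=1$ and $\mathcal L_\xi(|Q_m|^2)\le0$. Passing to a further subsequence, the unit vectors $f_m=Q_mD$ and $f_m^*=Q_m^*D$ converge weakly to some $f$ and $f^*$.

On the circle, $f_m=B^mU\overline{f_m^*}$, where $U=D/\overline D$. Put $y_m=f+B^mU\overline{f^*}$ and $S=\|f\|^2+\|f^*\|^2$. In $L^2$ of the circle, weak convergence gives $\langle f_m,y_m\rangle\to S$, and (11) gives $\|y_m\|^2\to S$. The Cauchy–Schwarz inequality yields $S\le1$.

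Since $\Gamma$ has finite rank, (16) now gives

$$
\mathcal L_\xi(|Q_m|^2)\to1-2\langle\Gamma f,f^*\rangle\ge1-\|\Gamma\|\,S\ge\epsilon ,
$$

a contradiction. $\square$

**Proof of Theorem 3.** *Sampling error.* For $j\le m$, let $K_j(Y)$ be the unbiased estimate of $(2u-1)^j$. It is the average of the products of $j$ distinct trial outcomes coded as $\pm1$, so $|K_j|\le1$.

Let $E_j^-$ and $E_j^+$ be the centred averages of $K_j(Y_t)$ before and after the intervention. Conditional independence and the covariance inequality for bounded variables give

$$
|\operatorname{Cov}\{K_j(Y_t),K_j(Y_{t+l})\}|\le4\nu(l),\qquad l\ge1 .
$$

Hence $\mathcal E_n=\sum_{j\le m}r^{-j}(|E_j^-|+|E_j^+|)$ satisfies $E\mathcal E_n^2\le C/n$, uniformly in $m$.

By Cauchy's inequality, the coefficient of $(2u-1)^j$ in a polynomial $h$ is at most $r^{-j}\|h\|_r$ in modulus. With $\Psi(b)=E\Psi_n(b)$, Lemma 3(a) therefore gives

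$$
\sup_{|b|\le\bar\beta}|\Psi_n(b)-\Psi(b)|\le C\mathcal E_n .
$$

*Upper bound.* Put $U_b(a)=h_b\{p(a+b/2)\}$, $\delta=(\beta-b)/2$ and $\varrho(b)=\sqrt m\tanh(|b|/8)^{2m-1}$. The bound in Lemma 3(a), applied at $a=\alpha_t-\delta$, gives

$$
\Psi(b)=\int_{-\delta}^{\delta}EU_b'(\alpha_t+s)\,ds+O\{\varrho(b)\}. \tag{17}
$$

By Cauchy's inequality, $h_b'-\mu_b'\to0$ uniformly on $[0,1]$, where $\mu_b'$ is bounded away from zero. So $U_b'(a)=p'(a)\{1+o(1)\}$ uniformly in $a$ and $b$. By (3) and (17), for large $m$,

$$
|\Psi(b)|\ge\tfrac12v_0e^{-\bar\beta}|b-\beta|-C\varrho(b),\qquad |\Psi(\beta)|\le C\varrho(\beta).
$$

As $|\Psi_n(\hat\beta)|\le|\Psi_n(\beta)|+1/n$, it follows that

$$
|\hat\beta-\beta|\le C\{\mathcal E_n+n^{-1}+\varrho(\beta)+\varrho(\hat\beta)\}. \tag{18}
$$

Since $\varrho(b)\le\varrho(\bar\beta)$, this proves the upper bound.

*Lower bound.* Take independent latent variables with $G=N(0,\tau)$, where $\tau$ is small enough that $Ep'(\alpha_t)>v_0$. The Kullback–Leibler divergence between the data distributions at $\beta=0$ and $\beta=\bar\beta/\sqrt n$ is at most that between the distributions of the log odds, which is $\bar\beta^2/(8\tau)$. Le Cam's two-point bound gives risk at least $c/n$.

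Next take $\beta=\bar\beta$. By Theorem 2(b), for large $m$ the effect $b=\bar\beta-|e_1|/2$ and a finite normal mixture $\tilde G_m$ reproduce the marginals. With independent latent variables they reproduce the whole data distribution.

The first $m$ moments of $p(\alpha-b/2)$ under $\tilde G_m$ equal those of $p(\alpha-\bar\beta/2)$ under $G$. Moments determine distributions on $[0,1]$, so $\tilde G_m\to G$ weakly. Both models thus belong to $\mathcal P$ for large $m$. Every estimator has risk at least $e_1^2/16$ under one of them, and $e_1^2$ is a positive constant multiple of $m\tanh(\bar\beta/8)^{4m}$. $\square$

**Proof of Theorem 4.** *Part (a).* Put $m'=\lfloor(1-\epsilon)m_*\rfloor\ge m$. Apply Theorem 2(b) with $m'$ trials to obtain $b_n=\beta-|e_1|/2$ and a finite normal mixture $G_n$. Matching $m'$ moments at each level also matches the first $m$, so the data distributions agree. As above, $G_n\to G$ weakly. Finally,

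$$
|b_n-\beta|\ge c\tanh(\beta/8)^{2m'}\ge c\,n^{-(1-\epsilon)/2}.
$$

*Part (b).* By (18), $\hat\beta$ is consistent. Since $m\ge(1+\epsilon)m_*$, both bias bounds in Lemma 3 are $o(n^{-1/2})$ uniformly over a small neighbourhood of $\beta$. A second use of (18) gives $\hat\beta-\beta=O_p(n^{-1/2})$.

Write $\Psi^\varphi(b)=E\Psi_n^\varphi(b)$. The argument for (17), with Lemma 3(b), gives

$$
\Psi^\varphi(\hat\beta)=(\beta-\hat\beta)v+o_p(n^{-1/2}).
$$

The centred part $\Psi_n^\varphi(\hat\beta)-\Psi^\varphi(\hat\beta)$ is a linear combination of the $E_j^\pm$. We simplify it in three steps.

1. Replace its coefficients by the Taylor coefficients of $\varphi\circ\mu_{\pm\beta}$ in powers of $2u-1$. By Lemma 3(b) the error is $o_p(1)\mathcal E_n$.
2. Replace $K_j(Y_t)$ by its conditional mean given the latent process. Conditionally, these are independent $U$-statistics of order $j$ with variances at most $j/m$ (Hoeffding, 1948). The error is $O_p\{(mn)^{-1/2}\sum_jr^{-j}\sqrt j\}$.
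3. Add the centred terms with $j>m$ to the resulting power series. The error is $O_p(r^{-m}n^{-1/2})$.

Each error is $o_p(n^{-1/2})$, and the completed series sum to centred averages of $\psi(\alpha_t)$.

The summand in $\hat v$ is a uniformly continuous function of $(Y_t/m,\hat\beta)$, and $E|Y_t/m-p(x_t\beta+\alpha_t)|\le m^{-1/2}$. The ergodic theorem therefore gives $\hat v\to v$ in probability. Altogether,

$$
\hat\beta_\varphi-\beta=\frac1v\Big\{\frac1{n-n_1}\sum_{t>n_1}\psi(\alpha_t)-\frac1{n_1}\sum_{t\le n_1}\psi(\alpha_t)\Big\}+o_p(n^{-1/2}).
$$

The central limit theorem holds for bounded stationary sequences with summable strong mixing coefficients (Ibragimov and Linnik, 1971, Theorem 18.5.4). Deleting $\lfloor n^{1/4}\rfloor$ terms between the two sums shows that they are asymptotically independent. This gives the stated limit.

For the last assertion, integration by parts and the Cauchy–Schwarz inequality give $v^2\le I(g)\operatorname{Var}\psi(\alpha_t)$. Conversely, $I(g)$ is the supremum of $(E\psi')^2/E\psi^2$ over compactly supported $C^1$ functions $\psi$ (Huber, 1981, Section 4.4). Each such function equals $\varphi\circ p$ for some $\varphi\in C^1[0,1]$ with $\varphi(0)=0$. This $\varphi$ is a $C^1$ limit of polynomials vanishing at zero. Since $\operatorname{Var}\psi\le E\psi^2$, the infimum is as claimed. $\square$
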